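# Optimal Robust Best-Effort Policies Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose among the worst-case optimal policies of a robust Markov decision process (RMDP). Abate, Badings, De Giacomo, and Fabiano proposed to choose one that no other policy strictly dominates. They call it an *optimal robust best-effort* (ORBE) policy, and they compare stationary policies only. We ask whether an ORBE policy can be computed when policies may use their observations. For convex $(s,a)$-rectangular uncertainty sets, a deterministic stationary ORBE policy always exists. For $s$-rectangular sets, the answer is negative. In every ergodic RMDP whose stationary optimal robust policies must randomize, all of these policies are strictly dominated. Our main result is a six-state $s$-rectangular RMDP, with a rational polytope as uncertainty set, in which *every computable optimal robust policy is strictly dominated by a finite-memory one*. This RMDP has ORBE policies, but computing one is exactly as hard as computing a complete consistent extension of Peano arithmetic. Each of the two requirements alone can always be met by a stationary policy.

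## 1 Introduction

A *Markov decision process* (MDP) describes an agent whose actions have random effects with known probabilities. When these probabilities are only known to lie in an *uncertainty set*, the model becomes a *robust MDP* (RMDP) (Iyengar 2005; Nilim and El Ghaoui 2005).

**Robust MDPs.** An *optimal robust* policy maximizes the worst-case expected return. If the uncertainty set is convex and independent between states, or *$s$-rectangular*, then robust value iteration applies and some stationary policy is optimal robust (Wiesemann, Kuhn, and Rustem 2013). For this reason, memory is usually ignored in such models.

**Best-effort policies.** Optimal robust policies can behave very differently away from the worst case. Abate et al. (2026) therefore ask for one that is also *best-effort*: no other policy should be as good for all transition functions and better for some. They call such a policy ORBE and propose to compute it by refining robust value iteration. The idea comes from reactive synthesis, where best-effort strategies are no harder to compute than winning ones (Aminof, De Giacomo, and Rubin 2021).

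**The role of memory.** In synthesis, a best-effort strategy must withstand comparison with all strategies. Abate et al. compare only stationary policies. Memory cannot improve the worst case, but it does let the agent notice that the worst case has not occurred. Their motivating question is thus open for general policies: can we compute a policy that keeps the optimal guarantee and cannot be improved at no cost?

**Contributions.** We answer this question for both standard forms of rectangularity (Table 1).

- ORBE policies always exist. Under $(s,a)$-rectangularity, one of them is deterministic and stationary (Sect. 4.1).
- A stationary policy that randomizes between inequivalent actions in a reachable recurrent state is never best-effort (Sect. 4.2).
- Under $s$-rectangularity, all ORBE policies can be uncomputable. This holds with six states, for every rational discount factor, and for arbitrarily small uncertainty sets. Whether a finite-memory ORBE policy exists is undecidable (Sect. 5).

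Sect. 6 discusses related work.

| Uncertainty set | Optimal robust | Best-effort | Both |
|---|---|---|---|
| $(s,a)$-rectangular | deterministic stationary | deterministic stationary | deterministic stationary |
| $s$-rectangular | stationary | deterministic stationary | **may be uncomputable** |

*Table 1: Policies needed for each criterion. The column "Optimal robust" is classical.*

## 2 Preliminaries

For a power series $v$ in $x=(x_1,x_2)$ and $n\in\mathbb N^2$, we write $v(n)$ for the coefficient of $x_1^{n_1}x_2^{n_2}$, and $|n|=n_1+n_2$. We write $v\succeq v'$ if $v(n)\ge v'(n)$ for all $n$.

### 2.1 Robust Markov Decision Processes

**Definition 1 (RMDP).** An RMDP consists of a finite state set $S$, an initial distribution $s_I$, finite action sets $A(s)$, rewards $R(s,a)\ge0$, a discount factor $\gamma\in(0,1)$, and a nonempty compact convex set $\mathcal P$ of transition functions. It is *$s$-rectangular* if $\mathcal P=\prod_s\mathcal P_s$, and *$(s,a)$-rectangular* if $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$.

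A *policy* $\pi$ assigns a distribution over actions to each history $h=s_0a_0\cdots s_t$, whose length is $|h|=t$. It is *stationary* if it depends only on $s_t$. It is *finite-memory* if it depends only on the state of a finite automaton that reads $h$.

As in Abate et al. (2026), one unknown $P\in\mathcal P$ governs the whole run. The expected return is
$$\rho^\pi_P=\mathbb E^\pi_P\Big[\sum\nolimits_{t\ge0}\gamma^tR(s_t,a_t)\Big].$$
A policy is *optimal robust* if it maximizes $\min_{P\in\mathcal P}\rho^\pi_P$ over all policies. For stationary $\pi$, we write $V^\pi_P$ and $Q^\pi_P$ for the state and state-action value functions. For each fixed $P$, some deterministic stationary policy is optimal among all policies from every state (Puterman 1994).

### 2.2 Computability

A policy is *computable* if an algorithm, given a history, approximates its action probabilities to any requested precision. There is no bound on time or memory. We define computability of power series, and computability from an oracle, in the same way.

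A *separator* of disjoint sets $L_0,L_1$ is a set that contains $L_1$ and avoids $L_0$. We use the following classical fact (Jockusch and Soare 1972; see Downey and Hirschfeldt 2010, Ch. 2).

**Fact 1.** Number the programs $1,2,\dots$, and let $L_b$ be the set of $e$ such that program $e$ outputs $b$ on input $e$. An oracle computes a separator of $L_0,L_1$ if and only if it computes a complete consistent extension of Peano arithmetic. In particular, no separator is computable.

## 3 Best-Effort Policies with Memory

### 3.1 Dominance and Best-Effort

We use the definitions of Abate et al. (2026), with all policies admitted.

**Definition 2 (Best-effort).** A policy $\sigma$ *dominates* $\pi$ if $\rho^\sigma_P\ge\rho^\pi_P$ for all $P\in\mathcal P$. It does so *strictly* if the inequality is also strict for some $P$. A policy is *best-effort* if no policy strictly dominates it. It is *ORBE* if it is optimal robust and best-effort.

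Any policy that dominates an optimal robust policy is itself optimal robust.

### 3.2 A Unique Stationary Optimum Need Not Be Best-Effort

**Example 1.** In the initial state, actions $a_1$ and $a_2$ lead to a state *win* with probabilities $(1+y)/2$ and $(1-y)/2$, where $y\in[-\frac12,\frac12]$. Otherwise they lead to *lose*. Both states return to the initial state. The reward is $1$ in *win* and $0$ elsewhere.

The only stationary optimal robust policy is uniform, so it is ORBE among stationary policies. Now change its second decision to the rule of Robbins (1952): repeat the first action after a win, and switch after a loss. The second decision then wins with probability $(1+y^2)/2$. The return increases by $\gamma^3y^2/2$, so the uniform policy is strictly dominated.

### 3.3 Problem Statement

The improved policy in Example 1 can be improved again. We ask whether there is always a computable policy at which such improvements stop.

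**Problem 1.** Given a rectangular RMDP with rational data and a polytopic uncertainty set, compute an ORBE policy.

**Remark 1.** Proofs that do not appear in the main text are in Appendix A.

## 4 When Stationary Policies Suffice

### 4.1 Existence of ORBE Policies

Existence follows from a standard argument of statistical decision theory (Wald 1950): break ties with a prior of full support.

**Theorem 1 (Existence).** *Every RMDP has an ORBE policy.*

Returns are analytic in $P$. Hence a policy that is optimal on an open part of $\mathcal P$ cannot be improved elsewhere without a loss on that part. This gives the positive entries of Table 1.

**Theorem 2 (Stationary policies).** *Every RMDP has a deterministic stationary best-effort policy. Under $(s,a)$-rectangularity, there is a deterministic stationary ORBE policy, and Problem 1 has an algorithm.*

### 4.2 Stationary Randomization Is Dominated

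Example 1 is an instance of a general phenomenon. Fix $P^\circ$ in the relative interior of $\mathcal P$. Every transition that is possible under some $P\in\mathcal P$ is possible under $P^\circ$.

**Theorem 3 (Randomization).** *Let $\pi$ be stationary, and let $s$ be reachable and recurrent under $\pi$ and $P^\circ$. Suppose that $\pi$ plays both $a$ and $b$ with positive probability in $s$, and that $Q^\pi_P(s,a)\ne Q^\pi_P(s,b)$ for some $P\in\mathcal P$. Then a finite-memory policy dominates $\pi$ and has a strictly larger return for almost every $P\in\mathcal P$.*

Here "almost every" refers to Lebesgue measure on the affine hull of $\mathcal P$. The proof uses past observations to change a single decision, in such a way that the expected gain is a square.

Call an RMDP *ergodic* if every stationary policy induces an irreducible chain under $P^\circ$.

**Corollary 1.** *If an ergodic RMDP has no deterministic stationary optimal robust policy, then it has no stationary ORBE policy.*

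*Proof.* Let $\pi$ be stationary and ORBE. By Theorem 3, every action $a$ that $\pi$ uses in a state $s$ satisfies $Q^\pi_P(s,a)=V^\pi_P(s)$ for all $P$. Selecting one such action per state gives a deterministic policy with the same returns, which is thus optimal robust. ∎

## 5 Uncomputability of ORBE Policies

Our main result shows that unlimited memory and computation time do not resolve this difficulty.

**Theorem 4 (Uncomputability).** *For all rational $\gamma,\delta\in(0,1)$, there is an $s$-rectangular RMDP with six states, rewards in $\{0,1,2\}$, and discount factor $\gamma$, with the following properties.*

1. *The set $\mathcal P$ is a rational polytope. Its members have the same support, and each transition probability varies by at most $\delta$.*
2. *Every computable optimal robust policy is strictly dominated by a finite-memory optimal robust policy with rational probabilities. In particular, no ORBE policy is computable.*
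3. *An oracle computes an ORBE policy if and only if it computes a complete consistent extension of Peano arithmetic.*

We first encode separators by linear equations over power series. We then build an RMDP whose ORBE policies must solve these equations.

### 5.1 Flow Systems

**Definition 3 (Flow system).** A *flow system* consists of

- a finite set $C$, partitioned into nonempty classes $C_1,\dots,C_K$ with $K$ even;
- a label $\ell_a\in\{0,x_1,x_2\}$ for each $a\in C$;
- an integer matrix $B$ with columns $B_a$, $a\in C$, one of whose rows is the vector $p$ with $p_a=K+1-2j$ for $a\in C_j$.

A *flow* is a family $u=(u_a)_{a\in C}$ of real formal power series $u_a\succeq0$ such that
$$\sum_{a\in C_j}(1-\ell_a)u_a=1\quad(j=1,\dots,K),\qquad Bu=0.\tag{1}$$

Intuitively, each class has one unit of mass at the origin of $\mathbb N^2$. Its elements stop mass, move it right, or move it up. The matrix $B$ relates the classes at every grid point.

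**Lemma 1 (Encoding).** *From programs that enumerate disjoint sets $L_0,L_1$ of positive integers, one can construct a flow system with two properties. Every oracle that computes a flow computes a separator. Every separator computes, exactly, a flow with rational coefficients.*

### 5.2 The RMDP of a Flow System

Fix a flow system and define
$$\varepsilon=\frac{\gamma}{4K^2},\qquad \kappa=\frac{\gamma}{8K^2},\qquad \beta=\frac1{\max_a\|B_a\|_1},\qquad \eta=\frac{\gamma^2\beta}{96K}.$$
Since each $p_a$ is odd, $\beta\le1$. For $a\in C_j$, let
$$w_j=2K^2-j(K+1-j),\qquad q_a=2K^2-j^2-w_j\ell_a .$$

**States and parameters.** The states are $Y$, which is initial, and $Y_+,Y_-,X,\top,\bot$. The states $\top$ and $\bot$ are absorbing and have rewards $2$ and $0$. All other rewards are $1$. The states $Y_\pm$ have one action, which leads to $X$.

Only two states are uncertain. State $Y$ has parameters $y\in[-\delta,\delta]$ and $z'\in[-\delta,\delta]^K$. State $X$ has parameters $x\in[(1-\delta)\varepsilon,\varepsilon]^2$ and $z$, with one coordinate in $[-\delta,\delta]$ for each row of $B$.

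**Transitions.** Table 2 gives each action some successors, with total probability $\mu$, and a *payoff* $r$. The action also leads to $\top$ with probability $\frac{1-\mu}2+\frac r4$ and to $\bot$ with probability $\frac{1-\mu}2-\frac r4$.

| State | Action | Successors and probabilities | Payoff $r$ |
|---|---|---|---|
| $Y$ | $\mathrm{bet}_\pm$ | none | $\pm y$ |
| $Y$ | $\mathrm{probe}_i$, $1\le i\le K$ | $Y_\pm$ with $\eta(1\pm y/i)/(2\gamma^2)$ | $\eta\big(z'_i-\frac1K\sum_jz'_j\big)$ |
| $X$ | $a\in C$ | $X$ with $\ell_a/\gamma$, and $Y$ with $\kappa q_a/\gamma$ | $\beta\langle z,B_a\rangle$ |

*Table 2: The actions of the two uncertain states.*

We have $K^2\le w_j\le 2K^2$ and $0<q_a\le2K^2$. Hence $\mu\le\frac12$ and $|r|\le\delta$, so the probabilities are valid. They are affine in the parameters of their own state. Thus the RMDP is $s$-rectangular, and it satisfies item 1 of Theorem 4.

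Let $G^\pi(x,y,z,z')$ be the expected discounted sum of payoffs. Then
$$\rho^\pi_P=\frac{1+\gamma G^\pi/2}{1-\gamma}.$$
A uniformly random bet at time $0$ gives $G\equiv0$, and all payoffs vanish when $y,z,z'$ are zero. Therefore
$$\pi\text{ is optimal robust}\iff G^\pi\ge0\text{ on }\mathcal P.\tag{2}$$

### 5.3 Characterizing Its ORBE Policies

The agent can gain an amount of order $y^2$ by probing, returning to $Y$, and betting on the observed sign. It learns nothing about $z$ before it reaches $\top$ or $\bot$. To keep its guarantee, it must therefore balance its actions at $X$ according to $B$, for every $x$.

A stationary mixture of actions would achieve this balance. To obtain a flow, we need the agent to use only class $C_i$ after $\mathrm{probe}_i$. We cannot give each class its own state, because rectangularity forbids states to share $x$. Instead, we make the agent separate the classes in its own interest.

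For $a\in C_j$ and any $i$, direct expansion gives
$$\frac{q_a}{i}=(1-\ell_a)\frac{w_i}{i}+p_a-\Delta_{i,a},\qquad \Delta_{i,a}=\frac{(i-j)^2-\ell_a(w_i-w_j)}{i}.\tag{3}$$
Since $|\ell_a(w_i-w_j)|\le\frac14$, we have
$$\Delta_{i,a}=0\ \text{ if }a\in C_i,\qquad \tfrac{3}{4K}\le\Delta_{i,a}\le K^2\ \text{ otherwise.}\tag{4}$$
Here $1/i$ is the strength of the agent's signal, and $p_a$ acts as a price whose total must be zero. The term $\Delta_{i,a}$ is the loss from using the wrong class. Let
$$c=\frac{\kappa\eta}{K}\sum_{i=1}^K\frac{w_i}{i}>0 .$$

**Lemma 2 (From flows to policies).** *Every flow $u$ defines a policy $\pi_u$ with $G^{\pi_u}=cy^2$. It also defines finite-memory policies $\pi_{u,t}$, $t\in\mathbb N$, with $G^{\pi_{u,t}}=c_t(x)y^2$, where $c_t\ge0$ and $c_t\to c$ uniformly. If $u$ has rational coefficients, then these policies have rational probabilities that are computable from the exact coefficients.*

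**Lemma 3 (From policies to flows).** *Every optimal robust policy $\pi$ satisfies $G^\pi\le cy^2$ on $\mathcal P$. Moreover, at least one of the following holds: every oracle that computes $\pi$ computes a flow, or $G^\pi\le(c-d)y^2$ on $\mathcal P$ for some $d>0$.*

Thus, whenever a flow exists,
$$\pi\text{ is ORBE}\iff G^\pi=cy^2\text{ on }\mathcal P.\tag{5}$$

*Proof of Theorem 4.* Apply Lemma 1 to the sets of Fact 1, and build the RMDP of the resulting flow system. Since separators exist, there is a flow $u$ with rational coefficients.

Let $\pi$ be computable and optimal robust. No flow is computable, so Lemma 3 gives $G^\pi\le(c-d)y^2$ with $d>0$. Choose $t$ such that $c_t>c-d$ everywhere. Then $\pi_{u,t}$ dominates $\pi$ and is strictly better whenever $y\ne0$. This proves item 2.

An oracle that computes an ORBE policy computes a flow by (5) and Lemma 3, and hence a separator. Conversely, a separator computes some $\pi_u$ by Lemmas 1 and 2, and $\pi_u$ is ORBE by (5). Fact 1 now gives item 3. ∎

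### 5.4 Consequences

**Other policy classes.** The dominating policy in item 2 has a finite description. Thus, restricting both candidates and competitors to computable policies does not help. Relative to that class, the RMDP has no ORBE policy at all.

**Other tie-breakers.** The policy $\pi_u$ dominates all optimal robust policies, and it beats each computable one whenever $y\ne0$. Hence no computable policy maximizes, among optimal robust policies, the best-case return or the mean return under a prior of full support. The same holds for the return under any nominal model with $y\ne0$.

**Corollary 2 (Finite memory).** *It is undecidable whether a six-state $s$-rectangular RMDP with rational polytopic data has a finite-memory ORBE policy. On the instances that have one, no computable function of the instance bounds the memory required.*

## 6 Related Work

Best-effort strategies were studied in graph games by Faella (2009), in synthesis by Aminof, De Giacomo, and Rubin (2021), and in stochastic environments by Aminof et al. (2023). Closest to our work are Abate et al. (2026), who introduced ORBE policies. Our results do not conflict with theirs, which concern dominance among stationary policies. The same criterion appears as admissible minimaxity in statistics (Wald 1950) and as Pareto robust optimality in optimization (Iancu and Trichakis 2014). Ganzfried and Sandholm (2015) study how to exploit an opponent in a repeated game while keeping the minimax guarantee.

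Suilen and Pérez (2026) classify the worst-case threshold problem for polytopic RMDPs. It is P-complete under $(s,a)$-rectangularity, PosSLP-complete under $s$-rectangularity, and undecidable without rectangularity, where optimal policies may also need infinite memory. Their undecidability proof also forces a policy to satisfy infinitely many exact identities, but it couples different states. Engelen et al. (2026) prove hardness results for policy comparison and regret, for problems within PSPACE. Undecidability is classical for partially observable MDPs (Madani, Hanks, and Condon 2003), and uncomputable optimal agents are known for universal classes of environments (Leike and Hutter 2015). Theorem 4 concerns one fixed finite model that is convex and rectangular, and whose worst-case problem is trivial.

Our proofs borrow several ideas. Encoding inseparable sets on a grid follows Hanf (1974). Narendran (1996) proved undecidability for linear equations over polynomials with nonnegative integer coefficients, whereas we need series with real coefficients. Equation (3) is a screening menu in the sense of Mussa and Rosen (1978). The deviation in Theorem 3 resembles an unbiased policy-gradient step (Williams 1992).

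## 7 Conclusion

Once policies may use their observations, the two forms of rectangularity differ sharply. Under $(s,a)$-rectangularity, being best-effort requires no memory beyond that needed for the worst case. Under $s$-rectangularity, it can require an uncomputable policy.

This obstruction concerns exact dominance. In our construction, finite-memory optimal robust policies approach the ORBE return uniformly. We leave open whether one can always compute an exactly optimal robust policy that no dominating policy improves by more than a given tolerance. Our construction also uses many actions and two absorbing states, and we do not know whether ergodic RMDPs always have computable ORBE policies.

## References

- Abate, A.; Badings, T.; De Giacomo, G.; and Fabiano, F. 2026. Best-Effort Policies for Robust Markov Decision Processes. *AAAI*. arXiv:2508.07790.
- Aminof, B.; De Giacomo, G.; and Rubin, S. 2021. Best-Effort Synthesis: Doing Your Best Is Not Harder Than Giving Up. *IJCAI*.
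- Aminof, B.; De Giacomo, G.; Rubin, S.; and Zuleger, F. 2023. Stochastic Best-Effort Strategies for Borel Goals. *LICS*.
- Downey, R.; and Hirschfeldt, D. 2010. *Algorithmic Randomness and Complexity*. Springer.
- Engelen, K.; Junges, S.; Pérez, G. A.; and Suilen, M. 2026. Adaptive Policy Portfolios for Robust Markov Decision Processes. arXiv:2608.17929.
- Faella, M. 2009. Admissible Strategies in Infinite Games over Graphs. *MFCS*.
- Ganzfried, S.; and Sandholm, T. 2015. Safe Opponent Exploitation. *ACM Trans. Econ. Comput.* 3.
- Hanf, W. 1974. Nonrecursive Tilings of the Plane. I. *J. Symb. Log.* 39.
- Iancu, D.; and Trichakis, N. 2014. Pareto Efficiency in Robust Optimization. *Manag. Sci.* 60.
- Iyengar, G. 2005. Robust Dynamic Programming. *Math. Oper. Res.* 30.
- Jockusch, C.; and Soare, R. 1972. $\Pi^0_1$ Classes and Degrees of Theories. *Trans. AMS* 173.
- Leike, J.; and Hutter, M. 2015. On the Computability of AIXI. arXiv:1510.05572.
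- Madani, O.; Hanks, S.; and Condon, A. 2003. On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems. *Artif. Intell.* 147.
- Mussa, M.; and Rosen, S. 1978. Monopoly and Product Quality. *J. Econ. Theory* 18.
- Narendran, P. 1996. Solving Linear Equations over Polynomial Semirings. *LICS*.
- Nilim, A.; and El Ghaoui, L. 2005. Robust Control of Markov Decision Processes with Uncertain Transition Matrices. *Oper. Res.* 53.
- Puterman, M. 1994. *Markov Decision Processes*. Wiley.
- Robbins, H. 1952. Some Aspects of the Sequential Design of Experiments. *Bull. AMS* 58.
- Suilen, M.; and Pérez, G. A. 2026. The Complete Computational Complexity of Discounted Robust Markov Decision Processes. arXiv:2612.22698.
- Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.
- Wald, A. 1950. *Statistical Decision Functions*. Wiley.
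- Wiesemann, W.; Kuhn, D.; and Rustem, B. 2013. Robust Markov Decision Processes. *Math. Oper. Res.* 38.
- Williams, R. 1992. Simple Statistical Gradient-Following Algorithms for Connectionist Reinforcement Learning. *Mach. Learn.* 8.

## A Proofs

### A.1 Proof of Theorem 1

The policies form a countable product of simplices, which is compact. The return is jointly continuous in $(\pi,P)$, as a uniform limit of finite-horizon returns. So the set $\Pi^\star$ of optimal robust policies is nonempty and compact.

Let $(P_k)_{k\ge1}$ be dense in $\mathcal P$, and let $\pi$ maximize $\sum_k2^{-k}\rho^\pi_{P_k}$ over $\Pi^\star$. A policy that strictly dominates $\pi$ lies in $\Pi^\star$ and, by continuity, is strictly better at some $P_k$. This contradicts the choice of $\pi$. ∎

### A.2 Proof of Theorem 2

For deterministic stationary $\pi$, let $O_\pi$ be the set of $P\in\mathcal P$ for which $\pi$ is optimal from every state. These finitely many closed sets cover $\mathcal P$. Fix any $P^\star\in\mathcal P$. The sets that contain $P^\star$ cover a neighborhood of $P^\star$ in $\mathcal P$. So one of them, say $O_\pi$, has an interior point $P$ in the topology of $\mathcal P$.

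**The policy $\pi$ is best-effort.** Let $\sigma$ dominate $\pi$, so that their returns agree on $O_\pi$. For $P'\in\mathcal P$, put $P_t=P+t(P'-P)$. If $t\in\mathbb C$ is within distance $\theta$ of $[0,1]$, every row of $P_t$ has $\ell^1$-norm at most $1+2\theta$. Choose $\theta>0$ with $\gamma(1+2\theta)<1$.

Then $\rho^\sigma_{P_t}-\rho^\pi_{P_t}$ is a uniformly convergent series of polynomials on this neighborhood of $[0,1]$, and so it is holomorphic. It vanishes for small real $t\ge0$, and hence at $t=1$. As $P'$ was arbitrary, $\sigma$ does not strictly dominate $\pi$.

**The $(s,a)$-rectangular case.** Let $V$ be the unique solution of the robust Bellman equation
$$V(s)=\max_a\Big[R(s,a)+\gamma\min_{\nu\in\mathcal P_{s,a}}\langle\nu,V\rangle\Big].$$
Choose $P^\star$ to attain the minimum for every pair $(s,a)$, and take $\pi$ as above. Then $V$ is the optimal value of the MDP $P^\star$, so no policy guarantees more than $\langle s_I,V\rangle$. Since $P^\star\in O_\pi$, the action $\pi(s)$ attains the maximum for every $s$. Hence $V^\pi_P\ge V$ for all $P\in\mathcal P$, and $\pi$ is optimal robust.

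For rational polytopic data, the conditions that $\pi$ attains these maxima and that $O_\pi$ has an interior point are first-order sentences over the reals. They are decidable (Tarski 1951), so a finite search finds such a policy. ∎

### A.3 Proof of Theorem 3

We work in the field of rational functions on the affine hull of $\mathcal P$. For a finite path $h$, let
$$\omega_h=\prod\nolimits_{t<|h|}\pi(s_t,a_t)\,P(s_t,a_t)(s_{t+1}).$$
Let $\mathcal A$ be the real span of the $\omega_h$ over all paths from $s$ to $s$, including the empty path. Concatenation makes $\mathcal A$ a ring. Let $\mathbb F$ be its field of fractions.

**The value difference lies in $\mathbb F$.** Let $S^\circ$ be the recurrent class of $s$. It is closed under $\pi$ for all $P\in\mathcal P$. For $i\in S^\circ$, choose paths from $s$ to $i$ and from $i$ to $s$ whose weights $\varphi_i$ and $\psi_i$ are positive at $P^\circ$. Take $\psi_s=1$. For $i,j\in S^\circ$ and $\pi(i,a')>0$, we have
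$$P(i,a')(j)\,\frac{\psi_j}{\psi_i}=\frac{\varphi_i\,P(i,a')(j)\,\psi_j}{\varphi_i\psi_i}\in\mathbb F.\tag{6}$$

Let $P^\pi$ be the transition matrix of $\pi$ on $S^\circ$. Its fixed vectors over the function field are exactly the vectors with equal entries, because $I-P^\pi$ annihilates these and has corank one at $P^\circ$. So the matrix $(P^\pi(i,j)\psi_j/\psi_i)_{i,j}$ has a unique fixed vector with $s$-coordinate $1$, namely $(1/\psi_i)_i$.

This matrix has entries in $\mathbb F$ by (6), so that vector does too. Using (6) again, each such $P(i,a')(j)$ lies in $\mathbb F$. Solving the Bellman equation of $\pi$ on $S^\circ$ shows that
$$\Gamma:=Q^\pi_P(s,a)-Q^\pi_P(s,b)\in\mathbb F.$$

**The dominating policy.** Write $\Gamma=f/g$ with nonzero $f,g\in\mathcal A$. By continuity, $g\Gamma=f$ on all of $\mathcal P$. Write $fg=\sum_{k=1}^nc_k\omega_{h_k}$ with paths $h_k$ from $s$ to $s$. Fix a history $h_0$ that ends in $s$ and whose probability $\omega_0$ under $\pi$ is positive at $P^\circ$.

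Let $\sigma_k$ agree with $\pi$ except after the single history $h_0h_k$. There it adds $\theta c_k\gamma^{-|h_0h_k|}$ to the probability of $a$ and subtracts the same amount from that of $b$. For small $\theta>0$, all $\sigma_k$ are policies, and
$$\rho^{\sigma_k}_P-\rho^\pi_P=\theta c_k\,\omega_0\,\omega_{h_k}\Gamma.$$

Let $\sigma$ draw $k$ uniformly at the start and follow $\sigma_k$. The conditional law of $k$ given a history does not depend on $P$, so $\sigma$ is equivalent to a policy in our sense. It agrees with $\pi$ after finitely many steps, so it is finite-memory. Finally,
$$\rho^\sigma_P-\rho^\pi_P=\frac\theta n\,\omega_0\,fg\,\Gamma=\frac\theta n\,\omega_0f^2 .$$
This polynomial is nonnegative on $\mathcal P$ and not identically zero. Hence it is positive almost everywhere. ∎

### A.4 Proof of Lemma 1

**Step 1: Inequalities for a computation.** Take a deterministic Turing machine with one tape of cells $1,2,\dots$, started at cell $1$ on a blank tape, that enumerates $L_0$ and $L_1$. Whenever it finds $e\in L_b$, it visits cell $e$ in a special control state $\mathsf{mark}_b$. It enters this state at no other time.

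Put a permanent wall symbol $\#$ in cell $0$. Let $\chi(i,t)$ be the content of cell $i$ at time $t$, including the control state if the head is there. There is a finite rule $\Phi$ with
$$\chi(i,t+1)=\Phi\big(\chi(i-1,t),\chi(i,t),\chi(i+1,t)\big)\qquad(i\ge1).$$

Introduce unknown series $J,H\succeq0$, and $V_a\succeq0$ for each possible cell content $a$. Impose
$$\begin{aligned}
&(1-x_1)(1-x_2)J=1,\\
&V_\#\succeq(1-x_1)J,\qquad V_{\chi(1,0)}\succeq x_1,\qquad V_{\rm blank}\succeq x_1^2(1-x_2)J,\\
&x_1V_{\Phi(a,a',a'')}+2J\succeq x_2\big(x_1^2V_a+x_1V_{a'}+V_{a''}\big)\quad\text{for all }a,a',a'',\\
&(1-x_2)H\succeq0,\qquad(1-x_2)(J-H)\succeq0,\\
&H\succeq V_a\ \text{ if $a$ contains }\mathsf{mark}_1,\qquad J-H\succeq V_a\ \text{ if $a$ contains }\mathsf{mark}_0 .
\end{aligned}$$

Consider any real solution. By the first line, all coefficients of $J$ are $1$. For $i\ge1$, the third line gives
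$$V_{\Phi(a,a',a'')}(i,t+1)\ge V_a(i-1,t)+V_{a'}(i,t)+V_{a''}(i+1,t)-2.$$
Together with the second line, induction on $t$ yields $V_{\chi(i,t)}(i,t)\ge1$ for all $i,t$. By the fourth line, $H(i,t)$ lies in $[0,1]$ and does not depend on $t$. The fifth line then gives $H(e,0)=b$ for $e\in L_b$. Approximating $H(e,0)$ within $\frac13$ and comparing the result with $\frac12$ thus computes a separator.

Conversely, given a separator $Z$, let $V_a(i,t)$ indicate whether $\chi(i,t)=a$, and let $H(i,t)$ indicate whether $i\in Z$. In the third line, a coefficient on the right equals $3$ only when all three contents occur in the computation, and then the coefficient on the left is also $3$. The other lines are immediate. So $Z$ computes a solution with coefficients in $\{0,1\}$.

**Step 2: Normal form.** Turn each inequality into an equation with a nonnegative slack series. Add an unknown that is constrained to equal $1$. Remove higher powers of $x$ by adding unknowns with equations $v'=x_kv$. We obtain a system
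$$(F_0+x_1F_1+x_2F_2)\,v=\mathbf b,\qquad v=(v_1,\dots,v_r)\succeq0,\tag{7}$$
with constant integer matrices $F_k$ and a constant integer vector $\mathbf b$. The solutions obtained from separators have coefficients in $\{0,\dots,M\}$, for an integer $M$ that can be read off the inequalities. Let $\lambda=1/(2+rM)$.

**Step 3: The flow system.** We name the elements of $C$ by their unknown series. There are three kinds of classes:

- a source class, with one element $u_{\rm src}$ of label $0$;
- a reference class, with elements $f_1,f_2$ of labels $x_1,x_2$, elements $o_1,\dots,o_r$ of label $0$, and a spare element of label $0$;
- for each $i\le r$ and $k\in\{1,2\}$, a class with elements $f^{ik}_1,f^{ik}_2$ of labels $x_1,x_2$, and a spare element of label $0$.

Let $\Sigma_{\rm ref}$ and $\Sigma_{ik}$ be the sums of all unknowns in the respective classes. The rows of $B$, scaled to integers, express
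$$f^{ik}_k=f_k+o_i,\qquad f^{ik}_{3-k}=f_{3-k},\tag{8}$$
$$F_0\,o+\lambda\sum_{k=1,2}F_k\,(\Sigma_{ik}-\Sigma_{\rm ref})_{i\le r}=\lambda\,\mathbf b\,u_{\rm src}.\tag{9}$$
These equations are homogeneous and have constant coefficients.

Given (8), the class equations in (1) imply $u_{\rm src}=1$ and $\Sigma_{ik}-\Sigma_{\rm ref}=x_ko_i$. So (9) becomes $(F_0+\lambda x_1F_1+\lambda x_2F_2)o=\lambda\mathbf b$. This says exactly that $v(n)=\lambda^{-|n|-1}o(n)$ solves (7). Hence every oracle that computes a flow computes a separator.

Conversely, let $v$ solve (7) with coefficients at most $M$. Put
$$u_{\rm src}=1,\qquad o(n)=\lambda^{|n|+1}v(n),\qquad f_1(n)=f_2(n)=\lambda^{|n|+1},$$
and define $f^{ik}_1,f^{ik}_2$ by (8). In each class $C_j$ other than the source, the coefficient of $1+\sum_{a\in C_j}\ell_au_a$ at $n$ is at least $\lambda^{|n|}$. The coefficients of its non-spare elements at $n$ sum to at most $(2+rM)\lambda^{|n|+1}=\lambda^{|n|}$. Assigning the difference to the spare element gives a nonnegative solution of (1). It is rational and exactly computable from an integer solution $v$.

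It remains to supply the row $p$. Number the classes $1,\dots,K/2$, and let $C_{K+1-j}$ be a copy of $C_j$. Add rows that equate each unknown with its copy. An element and its copy have opposite values of $p_a$, so these rows imply $\sum_ap_au_a=0$. We may therefore add $p$ as a row. ∎

### A.5 Weights of Moves

This subsection fixes notation for Lemmas 2 and 3. Fix a policy.

A *move* is a pair $(h,a)$, where the history $h$ ends in $X$ or $Y$ and $a$ is an action available there. Its *weight* is $\gamma^{|h|}$ times the probability that the run begins with $ha$. Then $G$ is the sum over all moves of weight times payoff. A weight does not depend on $z$ or $z'$. It equals its value at $y=0$, the *base weight*, times one factor $1\pm y/i$ for each $\mathrm{probe}_i$ in $h$.

*Round $k$* consists of the $k$-th probe, the moves at $X$ before the next visit to $Y$, and the bet at that visit, if there is one. Let $\alpha_i$ be the probability of $\mathrm{probe}_i$ at time $0$, and let $\alpha=\sum_i\alpha_i$. Let $U_{i,a}(x)$ be the total base weight of the moves of round 1 that play $a\in C$ after $\mathrm{probe}_i$. Put $U_a=\sum_iU_{i,a}$.

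Each loop at $X$ multiplies the weight by $x_1$ or $x_2$. So $U_{i,a}$ is a power series in $x$ with coefficients in $[0,1]$. Each coefficient is $\eta/2$ times an explicit finite sum of finite products of action probabilities.

After $\mathrm{probe}_i$, round 1 enters $X$ with base weight $\eta\alpha_i$. Hence
$$\sum_{a\in C}(1-\ell_a)U_{i,a}=\eta\alpha_i.\tag{10}$$
It returns to $Y$ with base weight $T_i=\kappa\sum_aq_aU_{i,a}$. By (3) and (10),
$$\sum_i\frac{T_i}{i}=\kappa\Big(\eta\sum_i\alpha_i\frac{w_i}{i}+\sum_ap_aU_a-\sum_{i,a}\Delta_{i,a}U_{i,a}\Big).\tag{11}$$

### A.6 Proof of Lemma 2

The policy $\pi_u$ plays $\mathrm{probe}_i$ with $i$ uniform, and remembers $i$ and the observed sign. At $X$, it keeps the vector $n\in\mathbb N^2$ that counts its loops with labels $x_1$ and $x_2$. It plays $a\in C_i$ with probability $u_a(n)/\sum_{a'\in C_i}u_{a'}(n)$, or a fixed action if the denominator is zero. On returning to $Y$, it bets on the observed sign. Induction on $|n|$, using (1), gives $U_{i,a}=\eta u_a/K$ for $a\in C_i$. All other $U_{i,a}$ vanish.

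The policy $\pi_{u,t}$ behaves in the same way, except that once $|n|\ge t$, it draws its actions at $X$ from the fixed distribution $u(0)/K$. This is a distribution by (1), and $Bu(0)=0$. The policy is finite-memory.

Both policies satisfy $BU=0$. Both ignore the sign at $X$, so the factors $1\pm y/i$ average to $1$ there, and the payoffs at $X$ sum to zero for every $y$. The payoffs of the uniform probe also sum to zero. Only the bets remain, and by (11),
$$G=y\sum_i\frac{T_i}{2}\Big[\Big(1+\frac yi\Big)-\Big(1-\frac yi\Big)\Big]=y^2\Big(c-\kappa\sum_{i,a}\Delta_{i,a}U_{i,a}\Big).$$
The factor after $y^2$ equals $\sum_iT_i/i\ge0$. For $\pi_u$, it is $c$ by (4). For $\pi_{u,t}$, only moves after at least $t$ loops contribute to the last sum, which is therefore at most $K^2\eta\,\varepsilon^t/(1-\varepsilon)$. ∎

### A.7 Proof of Lemma 3

Let $\pi$ be optimal robust, and fix $x$. Call the moves of rounds $k\ge2$ *late* and all other moves *early*. Write
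$$G^\pi=y\,g(y)+\langle(z,z'),e(y)\rangle,$$
where $g$ collects the bets and the vector $e$ collects all other payoffs. Split $g=g^{\rm E}+g^{\rm L}$ and $e=e^{\rm E}+e^{\rm L}$ into early and late parts. A subscript $k$ on these functions denotes the coefficient of $y^k$. The early parts are affine in $y$.

**Step 1: Late moves contribute little.** Let $m_k$ be the total base weight of the $k$-th probes, and let $m=m_2$. The moves at $X$ in round $k$ have total base weight at most $\eta m_k/(1-\varepsilon)\le\frac43\eta m_k$. Since $\kappa q_a\le\frac14$, the base weight that returns to $Y$ is at most $\frac13\eta m_k$. This bounds both $m_{k+1}$ and the base weight of the bets in round $k$.

The coefficients of a product of $k$ factors $1\pm y/i$ have $\ell^1$-norm at most $2^k$. The coefficients of a payoff, as a linear form in $(y,z,z')$, have $\ell^1$-norm at most $2\eta$ for a probe and at most $1$ otherwise. Hence
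$$N:=\sum_{k\ge0}\big(|g^{\rm L}_k|+\|e^{\rm L}_k\|_1\big)\le\sum_{k\ge2}m_k\Big(2\eta\,2^{k-1}+\frac53\eta\,2^k\Big)\le\frac{32\eta m/3}{1-2\eta/3}\le16\eta m.\tag{12}$$
In particular, the series $g$ and $e$ converge absolutely for $|y|\le1$.

**Step 2: Consequences of optimal robustness.** Minimizing over $z,z'$ in (2) gives
$$y\,g(y)\ge\delta\|e(y)\|_1\qquad(|y|\le\delta).$$
As $y$ takes both signs, $g_0=0$. Thus $e(y)=O(y^2)$, which means $e_0=e_1=0$. All coefficients of degree at least two come from late moves, so
$$G^\pi=g_1y^2+\sum_{k\ge2}y^k\big(y\,g^{\rm L}_k+\langle(z,z'),e^{\rm L}_k\rangle\big)\le(g^{\rm E}_1+N)\,y^2.\tag{13}$$
Moreover, $e^{\rm E}_0=-e^{\rm L}_0$. Writing out $e^{\rm E}_0$ gives
$$\beta\,\|BU\|_1+\eta\sum_i\Big|\alpha_i-\frac\alpha K\Big|\le N.\tag{14}$$

**Step 3: The upper bound.** Bets at time $0$ do not contribute to $g^{\rm E}_1$. A bet in round 1 after $\mathrm{probe}_i$ contributes at most $1/i$ times its base weight. Of the base weight that returns to $Y$ in round 1, a total of $m$ probes again instead of betting. Hence
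$$g^{\rm E}_1\le\sum_i\frac{T_i}{i}-\frac mK.$$
Since $p$ is a row of $B$ and $\kappa w_i\le1$, inequality (14) gives
$$\kappa\sum_ap_aU_a\le\frac N\beta,\qquad\kappa\eta\sum_i\alpha_i\frac{w_i}{i}\le c\alpha+N.$$
Substituting into (11), and using $\beta\le1$, we get
$$g^{\rm E}_1+N\le c\alpha-\kappa\sum_{i,a}\Delta_{i,a}U_{i,a}-\frac mK+\frac{3N}\beta .$$
By (12) and the choice of $\eta$, we have $3N/\beta\le m/(2K)$. With (13), this yields $G^\pi\le(c-D(x))\,y^2$, where
$$D(x)=c(1-\alpha)+\kappa\sum_{i,a}\Delta_{i,a}U_{i,a}+\frac m{2K}.$$
By (4), $D\ge0$. This proves the first claim.

**Step 4: The dichotomy.** Now let $x$ vary. The support is fixed, so the base weight of a move is either identically zero, or positive and continuous on the compact box of values of $x$.

Suppose that $\alpha<1$, or that some second probe has nonzero weight, or that $U_{i,a}\not\equiv0$ for some $a\notin C_i$. By (4), $D$ is then bounded below by a constant $d>0$. This is the second alternative.

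Otherwise $\alpha=1$ and $m=0$, so $N=0$ for all $x$. By (14), $\alpha_i=1/K$, and $BU(x)=0$ on a box with nonempty interior. The series $U_a$ converge for $|x_1|,|x_2|<1$, so $BU=0$ holds coefficientwise. Since $U_{i,a}=0$ for $a\notin C_i$, equation (10) shows that $u=KU/\eta$ is a flow. By Sect. A.5, every oracle that computes $\pi$ computes its coefficients. ∎

### A.8 Proof of Corollary 2

Given a program $\mathsf T$, enumerate the sets of Fact 1 while running $\mathsf T$, and freeze the machine's configuration if $\mathsf T$ halts. Apply Sect. A.4 to this machine and build the RMDP. A flow exists in either case, so (5) holds.

Suppose that $\mathsf T$ halts, and take a finite separator. For some $t$, each coefficient array in Step 1 of Sect. A.4 depends only on $(\min(n_1,t),\min(n_2,t))$. Shifts and linear combinations preserve this property, with a larger $t$. So it also holds for $\lambda^{-|n|}u(n)$, where $u$ is the flow built in Step 3. The ORBE policy $\pi_u$ then needs only bounded counters, and it is finite-memory.

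Suppose that $\mathsf T$ does not halt. Then no ORBE policy is computable, as in Theorem 4. For a fixed memory automaton, the Bellman equations express (5) as a first-order condition, with rational coefficients, on finitely many action probabilities. If this condition had a real solution, it would have an algebraic one (Tarski 1951), which would give a computable ORBE policy. So no finite-memory ORBE policy exists.

This reduces the halting problem to the existence of a finite-memory ORBE policy. For each fixed memory size, the first-order condition makes existence decidable in these instances. A computable bound on the memory would therefore decide the halting problem. ∎
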